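# Convergent Positive Diagonal Hodge Stars on Arbitrary Tetrahedral Meshes in Anisotropic Media

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete exterior calculus (DEC) writes Maxwell's equations with incidence matrices and one positive weight per simplex, the diagonal Hodge star. On a general mesh, or in an anisotropic medium, consistent positive weights need not exist. We prove that convergent ones do.

Consider a bounded Lipschitz polyhedron in $\mathbb R^3$ with perfectly conducting walls, and any measurable, symmetric, bounded and uniformly positive permittivity and permeability. On every tetrahedral mesh of sufficiently small size $h$, we construct positive edge and face weights. As $h\to0$, the electrostatic potential converges and the Maxwell spectrum converges without spurious modes. Static and time-dependent fields converge through a local encoder and decoder. No error bound depends on element shapes.

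For piecewise Lipschitz media with piecewise $H^1$ regularity, all resonant wavelengths are accurate to $O(h)$. If each ball of radius $h$ meets boundedly many simplices, explicit time stepping is stable with a step proportional to $h$, even with slivers. This is an existence theorem, and its constants are large.

## 1 Introduction

Fast electromagnetic solvers rely on local updates. Yee's scheme [1] stores fields on edges and faces, adds them with signs, and multiplies each sum by a positive number. DEC [2] carries this structure to simplicial meshes, where the positive numbers form the diagonal Hodge star.

Higher-order graph neural networks (GNNs) use the same data layout. Liao, Wu and Li [3] encode fields as integrals over simplices, pass messages along incidences, and interpret the constitutive law as a diagonal Hodge star. They test on anisotropic media and degraded meshes, and give a universal approximation theorem for the Poisson problem. They leave mesh-quality dependence and time-dependent problems open.

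Their setting raises a basic question. *Can incidence matrices and one positive number per simplex represent an arbitrary medium on an arbitrary mesh?* The classical evidence is discouraging. Existing convergence proofs require an orthogonal dual mesh, and exactness on constant fields can force negative weights [4, 5].

In this paper, we answer the question affirmatively for linear, uniformly elliptic media in three dimensions with perfectly conducting walls. Our contributions are as follows: 1) We construct positive diagonal Hodge stars on every sufficiently fine tetrahedral mesh, keeping its unknowns and incidence matrices. 2) We exclude spurious modes by a linking-number estimate whose constant is independent of the mesh. 3) We prove static, spectral and time-dependent convergence for all such media, with static and spectral rates under stated regularity assumptions.

## 2 Related Work

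**Convergence of DEC**. Nicolaides and Wang [6] treat Maxwell's equations on Delaunay–Voronoi meshes. Guzmán and Potu [7] prove convergence in every degree on shape-regular, uniformly well-centered meshes. Zhu et al. [8] cover shape-regular, nondegenerate planar Delaunay meshes, and Wasserman [9] covers uniformly acute surface meshes. These results concern the circumcentric weights. We use different weights and impose no shape condition, at the price of lower rates for the fields.

**Explicit and Monotone Schemes**. Bossavit and Kettunen [4] lump the edge mass matrix on tetrahedra, but positivity depends on the mesh. Other explicit schemes add unknowns or use nondiagonal constitutive matrices [10, 11]. For triangle meshes, Wardetzky et al. [5] show that symmetry, locality, positivity and linear precision cannot always hold together. Wide stencils give positive anisotropic schemes on lattices [12, 13], but they connect vertices that share no mesh edge.

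**Learned Hodge Stars**. Diagonal stars are trainable parameters in [14, 15]. Our result shows that, in our setting, positive diagonal stars include convergent Maxwell solvers. It does not address training.

**Homogenization and Topology**. Marino and Spagnolo [16] showed that isotropic conductivities approximate anisotropic ones by homogenization. Camar-Eddine and Seppecher [17] use thin, highly conducting fibers to realize prescribed interactions. In the plane, Desbrun, Donaldson and Owhadi [18] obtain positive networks from harmonic coordinates, by choosing a triangulation adapted to the medium. Here the mesh is prescribed.

We also borrow the rank-one decomposition of Motzkin and Wasow [12], Tutte's spring equilibrium [19], elementary rigidity theory [20], and shifted mollifiers [21]. The interpretation of the inverse curl as a linking form goes back to Gauss, Moffatt and Arnold [22]; see [23] for helicity on triangulations.

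## 3 Preliminary

**Electromagnetic Problems**. Let $\Omega\subset\mathbb R^3$ be a bounded, connected, strongly Lipschitz polyhedron of any topology. A *medium* is a pair of measurable symmetric matrix fields $\varepsilon,\mu$ with eigenvalues in $[1/\kappa,\kappa]$. Electric and magnetic fields carry the $L^2$ inner products weighted by $\varepsilon$ and $\mu$.

The operator $A=\mu^{-1}\operatorname{curl}$ on $H_0(\operatorname{curl})$ has adjoint $A^*=\varepsilon^{-1}\operatorname{curl}$ on $H(\operatorname{curl})$. We call fields in their kernels *closed*. By Maxwell compactness [24], both ranges are closed subspaces and the pseudo-inverse $T=A^+$ is compact. Its singular values $\lambda_1\ge\lambda_2\ge\cdots$ are the reciprocals of the positive resonant frequencies. We call them *wavelengths*.

**Meshes and DEC**. A mesh is any conforming triangulation of $\overline\Omega$ by nondegenerate tetrahedra. Its size $h$ is the largest diameter. Its *density* $N$ is the largest number of simplices meeting a ball of radius $h$.

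Electric cochains $\mathsf E$ live on interior edges, and magnetic cochains $\mathsf H$ on interior faces. Let $\mathsf d$ be the signed face–edge incidence matrix. Positive diagonal matrices $w^1,w^2$ define inner products on these cochains and the scheme

$$w^1\dot{\mathsf E}=\mathsf d^{\top}\mathsf H,\qquad w^2\dot{\mathsf H}=-\mathsf d\mathsf E. \tag{1}$$

Cochains in $\ker\mathsf d$ and $\ker\mathsf d^\top$ are *closed*. Put $\mathsf A=(w^2)^{-1}\mathsf d$ and $\mathsf T=\mathsf A^+$. Let $\lambda_j^h$ be the singular values of $\mathsf T$, padded with zeros.

**Two Graphs**. The *primal graph* has all vertices as nodes and interior edges as links. The *dual graph* has tetrahedron barycenters as nodes and interior faces as links. A dual link is drawn with two segments through the face barycenter, and crosses the face in its positive direction. In either graph, $(\mathsf g\psi)_e=\psi_v-\psi_u$ for a link $e=(u,v)$.

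Throughout, $C$ depends only on $\Omega$ and $\kappa$, while $C_N$ may also depend on $N$. We assume $h\le h_0(\Omega,\kappa)$.

## 4 Methodology

**Problem Setup and Motivation**. We seek weights for which (1) converges. The usual design principle asks the line integrals of constant fields to have the correct energy. This can fail even on a well-shaped mesh. The edge directions of the Kuhn triangulation of a cubic grid lie in $\{0,1\}^3$. Every positive combination of their outer products has nonnegative entries, so none represents a tensor with $\varepsilon_{12}<0$.

**Method Overview**. We start from a positive wide-stencil scheme on a lattice of spacing $\ell=Lh$, with $L$ constant. We route its connections as disjoint wires through each graph. All other links receive very large or very small positive weights. We then compensate for their effect by adjusting the wires. Keeping the primal and dual wires apart controls the coupling between the two fields.

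Constructions are written in units with $\ell=1$; returning to physical units multiplies the weights by $\ell$. The three theorems are stated in physical units. We describe the electric case. The magnetic case uses $\mu$ and is identical unless stated otherwise.

### 4.1 Construction of the Hodge Stars

**Lattice Scheme**. Use $\mathbb Z^3$ for the primal graph and $\mathbb Z^3+(\frac12,\frac12,\frac12)$ for the dual graph. Write $Q_p=p+[0,1]^3$ and $B_p=B(p,\Lambda)$ for a large constant $\Lambda$. Let $\varepsilon_p$ be the mean of $\varepsilon$ on $B_p$ if $B_p\subset\Omega$, and the identity otherwise.

Appendix B gives a finite set $\Xi\subset\mathbb Z^3\setminus\{0\}$ and Lipschitz functions $a_z\ge a_0>0$ such that

$$K=\sum_{z\in\Xi}a_z(K)\,zz^\top \tag{2}$$

for every symmetric $K$ with eigenvalues in $[1/\kappa,\kappa]$. The set $\Xi$ contains $\{0,1\}^3\setminus\{0\}$ and no two opposite vectors. A *bar* $b=(p,z)$ joins $p$ to $p+z$. We set

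$$z_b=z,\qquad a_b=a_z(\varepsilon_p),\qquad \partial_b\phi=\phi(p+z)-\phi(p).$$

By general position in the torus $\mathbb R^3/\mathbb Z^3$, the bars of both lattices can be drawn periodically as simple polygonal *tracks* that meet only at common endpoints. Cut each track into two ends and a middle. The *star* at $p$ is the union of the ends at $p$. Let $Y_b$ be the polygonal tree formed by the middle of $b$ and its two stars.

A lattice point is *active* if all lattice points within $R_i$ unit steps lie in $\Omega$. Here $i=1$ for the primal graph and $i=2$ for the dual graph. A primal bar is active if at least one end is active. A dual bar is active if both ends are.

**Lemma 1** (Wiring). *Each graph has a rooted spanning forest with trees of diameter at most $C$, and one marked non-tree link $e_b$ for each active bar, with these properties.*

1. *There is a root $r_p$ within $1/L$ of each active point $p$. The only other roots are, in the primal graph, all boundary vertices.*
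2. *The link $e_b$ joins the trees of the two ends of $b$. An inactive end is replaced by a tree rooted on the boundary.*
3. *Let $\gamma_b$ be the root-to-root path formed by $e_b$ and tree links. If both ends of $b$ are active, $\gamma_b$ stays within $1/L$ of $Y_b$.*

**Weights**. Orient $e_b$ and $\gamma_b$ along $b$. Call the remaining non-tree links *free*. For a small $\eta>0$, set

$$w_e=\eta^{-1}\text{ on tree links},\qquad w_{e_b}=m_b,\qquad w_e=\eta\text{ on free links}. \tag{3}$$

Let $\pi(v)=p$ if the root of $v$ is $r_p$, and let $\pi(v)$ be its boundary root otherwise. A tree is *deep* if its root is $r_p$ with $\operatorname{dist}(p,\partial\Omega)\ge R_3$. A link is deep if it touches a deep tree.

Given offsets $\xi_v\in\mathbb R^3$, define corrected positions and forces by

$$X_v=\pi(v)+\xi_v,\qquad F_e=w_e(\mathsf gX)_e.$$

Let $\mathbf 1_i$ be the coordinate vectors. For a lattice function $\phi$ and a node with root $r_p$, put

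$$(\Pi\phi)_v=\phi(p)+\sum_{i=1}^3\xi_v^i\,\partial_{(p,\mathbf 1_i)}\phi .$$

**Lemma 2** (Calibration). *If $\eta\le1/C_N$, there are weights $m_b\in[a_0/2,C]$, offsets $|\xi_v|\le C_N\eta$, and numbers $t_{e,b}$ satisfying*

$$\sum_{u\sim v}w_{uv}(X_u-X_v)=0\quad\text{at each non-root node of a deep tree}, \tag{4}$$

$$F_e\,(\mathsf g\Pi\phi)_e=\sum_bt_{e,b}\,z_b\,\partial_b\phi\quad\text{for each deep link and every }\phi, \tag{5}$$

$$\sum_et_{e,b}=a_b,\qquad\sum_e|t_{e,b}|\le C\quad\text{for each active bar}. \tag{6}$$

*The offsets vanish at roots and outside deep trees. Moreover, $t_{e,b}=0$ unless $b$ is active and within bounded distance of $e$.*

### 4.2 Encoder-Decoder between Fields and Cochains

**Encoder**. Extend fields by zero. Let $\theta$ be an even smooth probability density supported in the unit ball. Appendix A defines a map $\Phi$ of bounded displacement, which pushes the boundary outward for the primal graph and inward for the dual graph. With $\hat v=\Phi(\pi(v))$, define

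$$(\mathcal EE)_{(u,v)}=\int_{[\hat u,\hat v]}(\theta*E)\cdot dx+\chi_v-\chi_u,\qquad \chi_v=\xi_v\cdot(\theta*E)(\hat v). \tag{7}$$

**Decoder**. Write $\zeta(\gamma)$ for the signed sum of a cochain along a path. On $Q_p$, let $\mathcal D\zeta$ be the constant vector with components $\zeta(\gamma_{(p,\mathbf 1_i)})$ if these three bars are active. Set it to zero otherwise.

**Oscillation**. Let $E_p$ be the mean of $E$ on $B_p$ if $B_p\subset\Omega$, and zero otherwise. With $n_p=\|E\|_{L^2(B_p)}$, put

$$o_p=\|E-E_p\|_{L^2(B_p)}+|E_p|\,\|\varepsilon-\varepsilon_p\|_{L^2(B_p)}+h\,n_p,$$

$$\omega(E)^2=\sum_po_p^2,\qquad\nu(E)=\sum_po_pn_p .$$

The factor $h$ always denotes the physical mesh size. These quantities depend on the mesh only through $h$. Since $o_p\le Cn_p$, we have $\omega(E)^2\le C\nu(E)$, and Cauchy–Schwarz gives $\nu(E)\le C\omega(E)\|E\|$.

For a fixed medium, $\omega\to0$ uniformly on compact subsets of $L^2$. Call the medium *piecewise Lipschitz* if it is Lipschitz on each piece of a fixed finite partition into Lipschitz polyhedra. Let $\|\cdot\|_s$ be the corresponding broken $H^s$ norm. For such media, in physical units,

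$$\omega(E)\le C'h^s\|E\|_s\quad(0<s<\tfrac12),\qquad\nu(E)\le C'h\|E\|\|E\|_1. \tag{8}$$

Here and below, $C'$ may depend on the medium and its regularity constants, but never on the mesh. These facts are proved in Appendix A.

**Theorem 1** (Stable Encoder-Decoder). *The maps $\mathcal E,\mathcal D$ have norm at most $C$, and $\mathcal E$ sends closed fields to closed cochains. For every $E\in L^2$,*

$$\|\mathcal D\mathcal EE-E\|\le C\omega(E),\qquad\big|\|\mathcal EE\|^2-\|E\|^2\big|\le C\nu(E). \tag{9}$$

*For every closed cochain $\zeta$ there is a closed field $\tilde\zeta$ such that, for all $E$,*

$$|\langle\mathcal EE,\zeta\rangle-\langle E,\tilde\zeta\rangle|\le C\omega(E)\|\zeta\|. \tag{10}$$

### 4.3 Linking Estimate and Universal Approximation Property

Let $U$ and $V$ be the electric and magnetic encoders, each followed by orthogonal projection onto the complement of the closed cochains.

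**Theorem 2** (Linking Estimate). *For every medium and every mesh with $h\le h_0$,*

$$\|\mathsf T-UTV^*\|\le Ch .$$

We now state the main result. Let $W\psi$ denote the ordinary piecewise linear interpolant of vertex values on the mesh.

**Theorem 3** (Universal Approximation by Positive Diagonal Stars). *Fix a medium. On every mesh with $h\le h_0(\Omega,\kappa)$, the weights (3) lie in $[h/C_N,\,C_Nh]$ and have the following properties. All limits are uniform over meshes as $h\to0$, with no bound on $N$.*

1. ***Electrostatics.*** *Let $\varphi\in H^1_0$ solve $-\operatorname{div}(\varepsilon\nabla\varphi)=\rho\in L^2$. Among vertex functions vanishing on $\partial\Omega$, let $\psi$ solve $\langle\mathsf g\psi,\mathsf g\psi'\rangle=\int\rho\,W\psi'$ for all $\psi'$. Then*
$$\|W\psi-\varphi\|+\|\mathcal D\mathsf g\psi-\nabla\varphi\|\le C\big(\omega(\nabla\varphi)+h\|\rho\|\big)\to0.$$
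*If the medium is piecewise Lipschitz and $\|\nabla\varphi\|_1\le C'\|\rho\|$ for all $\rho$, then $\|W\psi-\varphi\|\le C'h\|\rho\|$.*

2. ***Magnetostatics.*** *Let $H\in H(\operatorname{curl})$ be orthogonal to the closed fields. The cochain $\mathsf J=\mathsf d^\top\mathcal EH$ is a local linear function of the current $\operatorname{curl}H$ alone. The solution of $\mathsf d^\top\mathsf H=\mathsf J$ orthogonal to the closed cochains satisfies $\|\mathcal D\mathsf H-H\|\le C\omega(H)\to0$.*

3. ***Spectrum.*** *We have $\sup_j|\lambda_j^h-\lambda_j|\to0$. Suppose the medium is piecewise Lipschitz and $T,T^*$ are bounded into broken $H^s$, where $0<s<\frac12$ or $s=1$. Then*
$$\sup_{j\ge1}|\lambda_j^h-\lambda_j|\le C'h^s .$$

4. ***Time dependence.*** *For any $L^2$ initial fields, encoding, evolving by (1) and decoding converges to the source-free Maxwell solution in $L^2$, uniformly on bounded time intervals. The leapfrog method for (1) is stable for $\Delta t\le h/C_N$.*

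**Remark on Rates**. The case $s=1$ holds for convex $\Omega$ and Lipschitz media [25]. For bounded $N$, no choice of weights improves the order $h$ in part 3. Indeed, $\operatorname{rank}\mathsf T\le CNh^{-3}$, whereas $\lambda_j\ge cj^{-1/3}$. For the latter bound, take $E,H\in C_c^\infty$ with $\int H\cdot\operatorname{curl}E\ne0$. Place scaled copies in $j$ disjoint balls of radius comparable to $j^{-1/3}$, and use $\langle TAE,A^*H\rangle=\int H\cdot\operatorname{curl}E$.

**Remark on Networks**. A leapfrog step for (1) is a linear message-passing step on boundary and co-boundary adjacencies. So is a Richardson step for either static problem. Signed sums and one positive parameter per edge and face therefore suffice inside the processor. The electrostatic scheme is a positively weighted graph Laplacian, so it also obeys the maximum principle.

## 5 Conclusion

In our three-dimensional setting, neither mesh quality nor anisotropy prevents positive diagonal Hodge stars from converging. The construction has costs: its effective resolution is $Lh$, its weights vary sharply between neighbors, and its field estimate is only $O(h^{1/2})$ for piecewise $H^1$ fields. We report no experiments and claim no practical speedup. Planar meshes, intermediate degrees in higher dimensions, and nonlinear media are not covered.

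## A Notation and Constants

The *depth* of a point is its distance to $\mathbb R^3\setminus\Omega$. Constants are fixed in the following order.

| Constant | Requirement |
|---|---|
| $\delta\le1$ | Disjoint stars and middles, from either lattice, are at least $\delta$ apart. |
| $L$ | $1/L$ is small relative to $\delta$, as required in Appendices B and E. |
| $R_1$ | $Y_b$ has depth at least $2$ for every active primal bar. |
| $\Delta_1$ | It bounds the diameters of primal trees. |
| $R_2$ | Active dual stars and tracks have depth greater than $2\Delta_1+3$. |
| $\Delta\ge1$ | It bounds the diameters of all trees. |
| $R_3$ | Within $20(\Delta+3)$ of a deep root, all lattice points are active and no tree has a boundary root. |
| $R_4$ | $cR_4\ge10(\Delta+R_2+1)$, with $c$ from (11). |
| $\Lambda$ | It is much larger than all preceding distances. |

All these depend only on $\Omega,\kappa$. We choose $\eta$ last. The finitely many constants $C_N$ in the local estimates below do not depend on $\eta$, so we may require $C_N\sqrt\eta\le1$ for each of them.

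Assign each link $e$ to a lattice point $p(e)$ nearest to its initial node. Let $\|\zeta\|_p$ be the weighted norm over links in $B_p$. The balls $B_p$ have bounded overlap.

**Boundary Maps**. By [21, §2], there are smooth compactly supported fields $j_1,j_2$ and $c>0$ such that, for all sufficiently small physical $t>0$,

$$B(x+tj_1(x),ct)\cap\overline\Omega=\emptyset\quad(x\in\partial\Omega),\qquad B(x+tj_2(x),ct)\subset\Omega\quad(x\in\overline\Omega). \tag{11}$$

After rescaling, (11) holds up to a multiple of $1/h$, and the $j_i$ have Lipschitz constant $O(h)$. Define $\Phi(x)=x+R_4j_i(x)$. For small $h$, this is a diffeomorphism of $\mathbb R^3$ with $\nabla\Phi=I+O(h)$.

Every lattice point of depth greater than $R_i$ is active. Conversely, (11) gives an exterior lattice point within bounded distance of every boundary point. Active points therefore have depth at least $R_i/\sqrt3-C(\Omega)$, so the requirements on $R_1,R_2$ can be met.

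**Oscillation Bounds**. In physical units, $\omega$ is a uniformly bounded seminorm on $L^2$. Approximating $\varepsilon$ in $L^2$ by continuous fields shows that
$$\sum_{B_p\subset\Omega}\|\varepsilon-\varepsilon_p\|_{L^2(B_p)}^2\to0.$$
Hence $\omega(E)\to0$ for $E\in C_c(\Omega)$. By density, the convergence is uniform on compact subsets of $L^2$.

For a piecewise Lipschitz medium, Poincaré's inequality gives $o_p\le C'h^s\|E\|_{H^s(B_p)}$ on balls inside one piece, for $0<s\le1$. The other balls lie in a layer of width $Ch$ around the boundaries of the pieces. There we use $o_p\le Cn_p$ and the standard fractional Hardy and multiplicative trace estimates

$$\|E\|_{L^2(\mathrm{layer})}\le C'h^s\|E\|_s\quad(s<\tfrac12),\qquad\|E\|^2_{L^2(\mathrm{layer})}\le C'h\|E\|\|E\|_1.$$

Summation gives (8).

## B Routing the Lattice through the Mesh

**Proof of (2).** The matrices $zz^\top$, $z\in\mathbb Z^3$, generate a convex cone that is dense in the positive semidefinite cone. It therefore contains all positive definite matrices. Each of these is interior to a cone generated by finitely many $zz^\top$, as we see by enclosing it in a small simplex. By compactness, one finite set $\Xi$ works for all admissible $K$, and we may enlarge it.

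An interior point of a finitely generated cone has a representation with all coefficients positive. A linear right inverse of $(a_z)\mapsto\sum a_zzz^\top$ extends this to a positive affine choice nearby. A partition of unity combines these choices. ∎

**Proof of Lemma 1.** For a connected compact set $Y$, let $G[Y]$ be the subgraph formed by the tetrahedra meeting $Y$. In the primal case, take their vertices and edges. In the dual case, take their barycenters and shared faces. This graph is connected and lies within $1/L$ of $Y$. Primal walks are always stopped at their first boundary vertex, so they use only interior edges. For $2/L<\delta$, disjoint stars and middles give disjoint subgraphs.

We use an *attachment procedure*. Suppose that each node in some set has a walk of diameter at most $d_0$ to the current forest. Color the unit cubes with $C(d_0)$ colors, so that cubes of one color are more than $3d_0$ apart. Process the colors in turn. For each node, add its loop-erased walk up to the first contact with the forest.

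Walks from different cubes of one color are disjoint. Each color therefore increases tree diameters by at most $C(d_0)$, regardless of the number of nodes.

*Step 1.* For each active $p$, choose a spanning tree of the subgraph of its star. Root it at a node $r_p$ of $G[\{p\}]$. In the primal graph, also make every boundary vertex a root.

*Step 2 (primal only).* Let $q$ be an inactive end of an active bar. A shortest unit-step path leads from $q$ to a lattice point outside $\Omega$ in at most $R_1$ steps. All its points are inactive. Follow its tracks until they first meet $\partial\Omega$.

The tetrahedra meeting this curve or the star at $q$ give every node of that star's subgraph a walk of bounded diameter to the boundary. Attach these nodes. The walks avoid all active stars. They meet the subgraph of an active middle only within the subgraph of its inactive end star.

*Step 3.* In the subgraph of each active middle, choose a simple path between the two star subgraphs with no interior node in either. Its interior nodes are not yet in the forest. Mark its last link, and add the others to the forest. This gives properties 2 and 3.

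*Step 4.* From any remaining node $x$, follow $x+tj_2(x)$ until the depth exceeds $R_i+2$. Then go to a nearest lattice point, which is active. By (11), this curve has bounded diameter. It gives a walk to the forest, and the attachment procedure finishes the construction. ∎

## C Calibration of the Weights

**Resolving Balanced Loads**. A *load* on a lattice cube is a map $\Theta\phi=\sum_pf_p\phi(p)$ with $f_p\in\mathbb R^3$. It is *balanced* if $\sum f_p=0$ and $\sum f_pp^\top$ is symmetric. Equivalently, $(f_p)$ is orthogonal to all infinitesimal rigid motions. Every balanced load has a representation

$$\Theta=\sum_bs_b(\Theta)\,z_b\,\partial_b \tag{12}$$

over bars in the cube.

To see this, let a displacement $y$ be orthogonal to all loads $z_b\partial_b$. Then $z_b\cdot\partial_by=0$ on every edge of the Kuhn triangulation. On each tetrahedron, $y$ agrees with an infinitesimal rigid motion. These motions agree across shared faces, so $y$ is rigid on the whole cube. Taking orthogonal complements proves (12). For a cube of fixed size, we fix a linear choice of $s$.

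**Proof of Lemma 2.** For now let $\xi,m$ be arbitrary, with $\xi=0$ at roots and outside deep trees. For a deep link define

$$\Theta_e\phi=F_e(\mathsf g\Pi\phi)_e-\sum_{b:\,e=e_b}m_bz_b\partial_b\phi .$$

The map $\Pi$ preserves constants and sends the coordinate functions to $X$. Thus $\Theta_e$ has zero total force. Its moment is $w_e(\mathsf gX)_e(\mathsf gX)_e^\top$, minus $m_bz_bz_b^\top$ if $e=e_b$, and is symmetric. So $\Theta_e$ is balanced. By the choice of $R_3$, it is supported in a fixed-size cube of active points centered at $p(e)$.

Put $\Theta_e=0$ for other links, and set

$$t_{e,b}=m_b\,[e=e_b]+s_b(\Theta_e).$$

Then (5) holds identically. It remains to solve (4) and the equality in (6).

Write $\xi=\eta y$. Every $\Theta_e$ is divisible by $\eta$:

- On a tree link, $F_e=(\mathsf gy)_e$, and $(\mathsf g\Pi\phi)_e$ has a factor $\eta$.
- On a free link, $w_e=\eta$.
- On a marked link, the terms of order zero cancel.

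Consider a link from a parent $u$ to a child $v$ in a deep tree. Summing (4) over $v$ and its descendants gives

$$y_v-y_u=\sum_{v'\text{ equal to or below }v}\ \ \sum_{\text{non-tree links }v'u'}w_{v'u'}(X_{u'}-X_{v'}).$$

These equations are equivalent to (4), by induction from the leaves. Sum them along paths from the roots. The equations to be solved then take the form

$$y=Gm+\eta G_1(y,m),\qquad m=a-\eta G_2(y,m), \tag{13}$$

with $G$ linear and independent of $\eta$. Each component of $G,G_1,G_2$ is a polynomial of degree at most three in at most $C_N$ nearby unknowns. For $\eta\le1$, its coefficients are bounded by $C_N$.

Use the norm
$$\max\big(|y|_\infty/(1+4\|G\|_\infty),\ |m|_\infty\big).$$
For $\eta\le1/C_N$, the right side of (13) preserves the ball of radius $a_0/2$ about $(Ga,a)$ and contracts it by a factor $1/2$. Its fixed point gives (4), the equality in (6), and the bounds on $m$ and $\xi$. Finally, $\sum_e|t_{e,b}|\le C+C_N\eta\le C$. We also record that $|F_e|\le C_N$. ∎

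## D Proof of Theorem 1

**Closedness**. If $E\in H_0(\operatorname{curl})$, its zero extension lies in $H(\operatorname{curl};\mathbb R^3)$. By (11), formula (7) vanishes on boundary edges. Stokes' theorem shows that $(\mathsf d\mathcal EE)_f$ is the flux of $\theta*\operatorname{curl}E$ through the image of $f$ under $v\mapsto\hat v$.

In the dual graph, the nodes around an interior edge map to a closed polygon. By the choice of $R_4$, its convex hull has depth greater than $1$. Thus $\mathsf d^\top\mathcal EH$ is the flux of $\theta*\operatorname{curl}H$ through this polygon. Both encoders preserve closedness, and $\mathsf J$ depends locally on $\operatorname{curl}H$ alone.

**Local Bounds**. For $p(e)=p$, the integral in (7) is at most $Cn_p$, and it vanishes on tree links. Also $|\chi_v|\le C_N\eta\,n_p$. At most $C$ marked links and $C_N$ other links are assigned to $p$. Hence

$$\sum_{p(e)=p}w_e(\mathcal EE)_e^2\le(C+C_N\eta)n_p^2 . \tag{14}$$

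A tree path has resistance $\sum1/w_e\le C_N\eta$. By Cauchy–Schwarz, paths in $B_p$ satisfy

$$|\zeta(\text{tree path})|\le C_N\sqrt\eta\,\|\zeta\|_p,\qquad|\zeta(\gamma_b)|\le C\|\zeta\|_p . \tag{15}$$

These estimates bound $\mathcal E$ and $\mathcal D$.

Set $\mathsf E^\circ_e=E_{p(e)}\cdot(\mathsf gX)_e$. We claim that

$$\sum_{p(e)=p}w_e(\mathcal EE-\mathsf E^\circ)_e^2\le Co_p^2. \tag{16}$$

If $B_p\not\subset\Omega$, this is (14), since $E_p=0$ and $o_p\ge n_p$. Otherwise apply (14) to $E-E_p$. For the constant field $E_p$, use $\hat v-\hat u=\pi(v)-\pi(u)+O(h)$, noting that the error vanishes on tree links.

Along $\gamma_b$, the terms $\chi$ telescope to zero. The same two cases therefore give $|\mathcal D\mathcal EE-E_p|\le Co_p$ on $Q_p$. This proves the first estimate in (9).

**Energy**. Define $q_{p,z}=a_z(\varepsilon_p)\,z\cdot E_p$. Comparing means on overlapping balls gives

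$$|E_p-E_{p'}|+|q_{p,z}-q_{p',z}|\le C(o_p+o_{p'})\qquad(|p-p'|\le\Lambda). \tag{17}$$

If both balls lie in $\Omega$, the bound on $q$ uses the Lipschitz continuity of $a_z$. Otherwise one mean is zero, and the bound on $E_p-E_{p'}$ suffices.

Whenever $E_{p(e)}\ne0$, both ends of $e$ lie in deep trees. Apply (5) to a linear function, and then use (6), (17) and (2):

$$\|\mathsf E^\circ\|^2=\sum_{e,b}t_{e,b}(z_b\cdot E_{p(e)})^2=\sum_pE_p\cdot\varepsilon_pE_p+O(\nu(E)).$$

The mixed errors $o_p|E_{p'}|$ are covered here, because (17) bounds them by $C(o_pn_p+o_p^2+o_{p'}^2)$.

By the definition of $o_p$,

$$\|\varepsilon E-\varepsilon_pE_p\|_{L^2(B_p)}\le Co_p. \tag{18}$$

The last sum is therefore $\|E\|^2+O(\nu(E))$. Together with (14) and (16), this proves the second estimate in (9).

**Testing against Closed Cochains**. A closed primal cochain, extended by zero, is $\mathsf g\psi$ with $\psi$ constant on each boundary component. This holds because $H^1(\overline\Omega,\partial\Omega)\to H^1(\overline\Omega)$ factors through $H^1_c(\mathbb R^3)=0$.

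A closed dual cochain defines a face chain whose boundary lies in $\partial\Omega$. Its sum along a closed walk is a linking number with that boundary. This vanishes if the walk lies in a ball inside $\Omega$.

In either case, $\zeta=\mathsf g\psi$ locally. Put $\phi(p)=\psi_{r_p}$, so that $\partial_b\phi=\zeta(\gamma_b)$. On deep trees, $\sigma=\psi-\Pi\phi$ is independent of the local additive constant. It vanishes at roots, and (15) gives $|\sigma_v|\le C_N\sqrt\eta\,\|\zeta\|_{\pi(v)}$. Now

$$\langle\mathsf E^\circ,\zeta\rangle=\sum_e(E_{p(e)}\cdot F_e)(\mathsf g\Pi\phi)_e+\sum_e(E_{p(e)}\cdot F_e)(\mathsf g\sigma)_e .$$

Collect the second sum by nodes. By (4), only differences of neighboring $E_p$ remain. By (17), the sum is at most $C_N\sqrt\eta\,\omega(E)\|\zeta\|$. Applying (5), (6) and (17) to the first sum gives

$$\langle\mathsf E^\circ,\zeta\rangle=\sum_{p,z}q_{p,z}\,\partial_{(p,z)}\phi+O(\omega(E)\|\zeta\|).$$

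Let $Z$ be the gradient of the trilinear interpolant of $\phi$. It is well defined and curl-free on the cubes with active vertices, and $\|Z\|\le C\|\zeta\|$ by (15).

Both $\partial_{(p,z)}\phi$ and $z\cdot\int_{Q_p}Z$ are fixed finite combinations of translated unit differences. In each, the coefficients in direction $i$ sum to $z_i$. Reindexing moves these translations onto $q_{p,z}$, where (17) applies. Since $\sum_zq_{p,z}z=\varepsilon_pE_p$, we obtain, using also (16),

$$\langle\mathcal EE,\zeta\rangle=\int D^\circ\cdot Z+O(\omega(E)\|\zeta\|),\qquad D^\circ|_{Q_p}=\varepsilon_pE_p. \tag{19}$$

*Primal case.* At inactive points, let $\phi$ equal the value of $\psi$ on the nearest boundary component. For small $h$, distinct components are far apart. Near $\overline\Omega$, every nonzero unit difference of $\phi$ is then $\zeta(\gamma_b)$ for an active bar.

The trilinear interpolant $\tilde\phi$ is constant near each boundary component and satisfies $\|\nabla\tilde\phi\|\le C\|\zeta\|$. Thus $\tilde\zeta=\nabla\tilde\phi$ is closed. Equations (18) and (19) give (10).

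*Dual case.* The set $\Phi(\Omega)$ is covered by cubes with active vertices and contains the support of $D^\circ$. The pullback $\tilde\zeta=(\nabla\Phi)^\top Z\circ\Phi$ is curl-free on $\Omega$. If $\Phi(x)\in Q_p$, then $x\in B_p$. So (18), in its magnetic form, gives $\|D^\circ\circ\Phi-\mu H\|\le C\omega(H)$. Change variables in (19) and use $\nabla\Phi=I+O(h)$ to obtain (10). ∎

## E Proof of Theorem 2

For disjoint real polygonal cycles $\alpha=\partial\Sigma$ and $\beta$, the linking number $\operatorname{Lk}(\alpha,\beta)$ is the signed intersection number $\Sigma\cdot\beta$. It is symmetric, bilinear, and independent of $\Sigma$.

**Reduction to Linking Numbers**. Take arbitrary cochains $\mathsf E,\mathsf H$. Put $\mathsf D=\mathsf d^\top\mathsf H$ and $\mathsf B=\mathsf d\mathsf E$, with norms

$$\|\mathsf D\|_*^2=\sum_e\mathsf D_e^2/w^1_e=\|\mathsf A^*\mathsf H\|^2,\qquad\|\mathsf B\|_*^2=\sum_f\mathsf B_f^2/w^2_f=\|\mathsf A\mathsf E\|^2.$$

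Let $\alpha=\partial\sum_f\mathsf H_ff$. It equals $\sum_e\mathsf D_ee+\alpha_\partial$, with $\alpha_\partial$ supported on boundary edges. Let $\beta$ be the dual chain with coefficients $\mathsf B_f$. It is a cycle, because $\mathsf d\mathsf E$ has zero flux out of every tetrahedron. Then

$$\langle\mathsf T\mathsf A\mathsf E,\mathsf A^*\mathsf H\rangle=\mathsf H^\top\mathsf d\mathsf E=\operatorname{Lk}(\alpha,\beta). \tag{20}$$

Obtain $\hat\alpha,\hat\beta$ by replacing every link or boundary edge $(u,v)$ by $[\hat u,\hat v]$. Tree links collapse to points.

Since $\beta$ is a cycle, the terms $\chi$ in (7) do not contribute to its pairing with an encoded field. Hence $V^*\mathsf A\mathsf E=\mu^{-1}\theta*\hat\beta$, which is supported in $\Omega$. This field lies in the range of $A$, because $V$ annihilates closed fields. Therefore $\operatorname{curl}TV^*\mathsf A\mathsf E=\theta*\hat\beta$. The flux formula of Appendix D now gives

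$$\langle UTV^*\mathsf A\mathsf E,\mathsf A^*\mathsf H\rangle=\int\operatorname{Lk}(\hat\alpha,\hat\beta+y)\,(\theta*\theta)(y)\,dy. \tag{21}$$

Both operators vanish on closed cochains and take values orthogonal to closed cochains. Returning to physical units multiplies them by $\ell$. It thus suffices to prove, for almost every $|y|\le2$, that

$$|\operatorname{Lk}(\alpha,\beta)-\operatorname{Lk}(\hat\alpha,\hat\beta+y)|\le C\|\mathsf D\|_*\|\mathsf B\|_*. \tag{22}$$

**Admissible Errors**. Call an error *admissible* if it is bounded by $\sum K_{ef}|\mathsf D_e||\mathsf B_f|$, summed over non-tree links at distance at most $C$. We require $K_{ef}\le C$ when both links are marked, and $K_{ef}\le C_N$ otherwise.

An admissible error obeys the bound in (22). Indeed, marked links have bounded local number, and each free link contributes a factor $\sqrt{w_e}=\sqrt\eta$ under Cauchy–Schwarz.

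Fix $y$ for which $\hat\alpha$ and $\hat\beta+y$ are disjoint. Translate all dual objects below by one sufficiently small generic vector. This preserves both linking numbers in (22). It also makes each intersection of a triangle and a segment transverse, so that it contributes at most one.

For a non-tree link $e$, let $\gamma_e$ be its root-to-root path. It has at most $C_N$ segments. Summing over non-tree links, we have

$$\alpha=\sum_e\mathsf D_e\gamma_e+\alpha_\partial,\qquad\beta=\sum_f\mathsf B_f\gamma_f .$$

In each identity, the difference of the two sides is a forest chain with boundary supported on the roots. Such a chain is zero.

**Step 1: Straightening the Wires**. Suppose $e=e_b$ and both ends $p,q$ of $b$ are active. Let $\bar\gamma_e$ be its track, completed by $[r_p,p]$ and $[q,r_q]$. This path has at most $C$ segments. For every other non-tree link, put $\bar\gamma_e=\gamma_e$.

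In the first case, send the corners of $\gamma_e$ to points of $Y_b$ within $1/L$, sending its ends to $p,q$. Consecutive images are joined in $Y_b$ by arcs of diameter $O(1/L)$, with a constant depending only on the periodic pattern. Since $Y_b$ is a tree, these arcs sum to the track.

Fill each resulting small loop by a cone. This gives $\gamma_e-\bar\gamma_e=\partial S_e$, where $S_e$ has at most $C_N$ triangles. For large $L$, it lies within $\delta/3$ of $Y_b$.

Replace the paths first in $\alpha$ and then in $\beta$, obtaining $\bar\alpha,\bar\beta$. A primal $S_e$ misses every marked dual path. A dual $S_f$ misses every straightened primal path. By the choice of $R_2$, it also misses $\alpha_\partial$ and every marked primal path ending on the boundary. Only pairs containing a free link contribute, so both changes are admissible.

**Step 2: Moving the Primal Cycle**. For a non-tree link with roots $r,r'$, span $\bar\gamma_e-[r,r']$ by a cone from $r$. Span the quadrilateral $r,r',\hat r',\hat r$ by two triangles. For a boundary edge use only the quadrilateral.

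Sum these surfaces with the coefficients of $\alpha$. The sides $[r,\hat r]$ cancel because $\alpha$ is a cycle. The resulting chain has boundary $\bar\alpha-\hat\alpha$. We intersect it with $\bar\beta$.

- Each point of a boundary quadrilateral is $x+t(j_1(x)+O(h))$, with $x$ on the boundary edge and $0\le t\le R_4$. By (11), it misses $\bar\beta\subset\Omega$.
- The cone of a marked path ending on the boundary lies within $2\Delta_1+1$ of $\partial\Omega$. It misses all marked dual paths.
- Every other surface belonging to a marked link has at most $C$ triangles, and each marked dual path now has at most $C$ segments.

Pairs containing a free link contribute at most $C_N$ intersections. The change is admissible.

**Step 3: Moving the Dual Cycle**. Use the same cones and quadrilaterals to pass from $\bar\beta$ to $\hat\beta+y$. Each lies within $2\Delta+6$ of a segment $[p,\Phi(p)]\subset\Omega$. They therefore miss the image of $\alpha_\partial$, which is at distance at least $cR_4-1$ from $\Omega$.

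The rest of $\hat\alpha$ has one segment per non-tree link. Each marked dual link contributes at most $C$ triangles, and each free one at most $C_N$. This change is admissible too, which proves (22). ∎

## F Proof of Theorem 3

The weight bounds follow from (3), since $\eta$ depends only on $\Omega,\kappa,N$.

If $E$ is orthogonal to the closed fields, (9) and (10) imply

$$\|\mathcal EE-UE\|\le C\omega(E),\qquad\big|\|UE\|^2-\|E\|^2\big|\le C\nu(E). \tag{23}$$

The same holds for $V$.

**Electrostatics**. For $\psi'$ vanishing on the boundary, Appendix D gives $\tilde\phi'\in H_0^1$ with

$$\|\nabla\tilde\phi'\|\le C\|\mathsf g\psi'\|,\qquad\|W\psi'-\tilde\phi'\|\le Ch\|\mathsf g\psi'\|. \tag{24}$$

For the second bound, work in rescaled units. At $x\in Q_p$, the value $W\psi'(x)$ is a convex combination of nearby values $\psi'_v$. By (15), both $|\psi'_v-\tilde\phi'(\pi(v))|$ and $|\tilde\phi'(\pi(v))-\tilde\phi'(x)|$ are at most $C\|\mathsf g\psi'\|_p$. Sum over $p$ and rescale. Friedrichs' inequality then also gives $\|W\psi'\|\le C\|\mathsf g\psi'\|$.

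Next, $\mathcal E\nabla\varphi=\mathsf g\psi^\circ$, where $\psi^\circ_v=(\theta*\varphi)(\hat v)+\chi_v$ vanishes on the boundary. Poincaré's inequality on the balls $B_p$ gives $\|W\psi^\circ-\varphi\|\le Ch\|\nabla\varphi\|$. By (10), (24) and the two weak equations,

$$|\langle\mathsf g(\psi-\psi^\circ),\mathsf g\psi'\rangle|\le C\big(\omega(\nabla\varphi)+h\|\rho\|\big)\|\mathsf g\psi'\|.$$

Take $\psi'=\psi-\psi^\circ$ and use (9). This proves the first estimate.

For the first-order bound, take two sources $\rho_1,\rho_2$ of unit norm. By (8), $\langle\mathsf g(\psi_1-\psi_1^\circ),\mathsf g(\psi_2-\psi_2^\circ)\rangle=O(h)$. Expand this product. Its first term is $\int\rho_2W\psi_1$. Each of the other three inner products equals $\int\rho_2\varphi_1+O(h)$, by the discrete equations and polarization in (9). Hence $\int\rho_2(W\psi_1-\varphi_1)=O(h)$, uniformly in $\rho_2$.

**Magnetostatics**. The discrete solution is exactly $VH$. Apply (23) and (9).

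**Spectrum**. Let $\tau_h$ be the supremum of $\nu(E)/\|E\|$ over nonzero fields $E=Tg$ or $E=T^*g$ with $\|g\|\le1$. Since $\nu(E)/\|E\|\le C\omega(E)$ and $T$ is compact, $\tau_h\to0$. Under the stated regularity, (8) gives $\tau_h\le C'h^s$. By (23),

$$\big|\|UTg\|-\|Tg\|\big|\le C\tau_h\|g\|,\qquad\big|\|VT^*g\|-\|T^*g\|\big|\le C\tau_h\|g\|.$$

By the min–max principle and $\|V\|\le C$, corresponding singular values of $UTV^*$ and $TV^*$ differ by at most $C\tau_h$. The same holds for $VT^*$ and $T^*$. Taking adjoints preserves singular values, so Theorem 2 yields

$$\sup_j|\lambda_j^h-\lambda_j|\le C(h+\tau_h).$$

**Time Dependence**. Let $M$ and $\mathsf M$ be the skew-adjoint continuous and discrete generators, and put $\mathcal U=U\oplus V$. Theorem 2 gives $\|\mathsf M^+-\mathcal UM^+\mathcal U^*\|\le Ch$. Consider any sequence of meshes with $h\to0$. We claim that

$$\|e^{t\mathsf M}\mathcal Eu-\mathcal Ee^{tM}u\|\to0$$

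uniformly for bounded $t$. By uniform boundedness, it suffices to treat kernel vectors and, after complexification, eigenvectors. For kernel vectors the difference is zero.

Let $Mu=iku$ with $k\ne0$. The map $\mathcal U$ annihilates $\ker M$, so polarization in (23) gives $\mathcal U^*\mathcal Uu\rightharpoonup u$. As $M^+$ is compact, the vector $u_h=ik\,\mathsf M^+\mathcal Uu$ satisfies $\|u_h-\mathcal Uu\|\to0$. By (23), also $\|u_h-\mathcal Eu\|\to0$. Moreover,

$$\mathsf Mu_h=ik\,\mathcal Uu=iku_h+o(1).$$

Duhamel's formula proves the claim. Decoding is justified by (9), because the exact orbit over a compact time interval is compact in $L^2$.

Finally, $\|\mathsf d\|_{\ell^2\to\ell^2}\le\sqrt{3N}$ and all weights are at least $h/C_N$. Thus $\|\mathsf A\|\le C_N/h$, and the leapfrog stability condition $\Delta t\,\|\mathsf A\|<2$ holds for the stated step. ∎
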